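# Regret Analysis of a Co-Evolutionary Algorithm: Simultaneous Mutation Overcomes Forgetting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A co-evolutionary algorithm can find a solution and then lose it. Hevia Fajardo, Lehre and Lin proved this for RLS-PD, a (1+1) algorithm with pairwise dominance, on the Bilinear\* problem. Its total regret after $T$ iterations is $\tilde\Theta(Tn^{1.5})$, and their remedy is an archive.

RLS-PD mutates only one player at a time. We ask whether this matters, and find that it does. For a general class of unbiased mutation operators, we show that one explicit number $\kappa$ determines the time to forget, the time spent at the Nash equilibrium and the total regret, all up to constant factors. There are phase transitions at $\kappa=2$ and $\kappa=3$. Between them, the regret per iteration falls through every power of $n$ from $n^{1.5}$ to $n$.

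Standard bit mutation has regret $\Theta(n^{1.5})$ per iteration at every rate $\chi/n$ with constant $\chi$. If the rate is $1/n$ and each player must flip at least one bit, the regret per iteration drops to $\Theta(n)$. The algorithm then sits exactly at the equilibrium for a constant fraction of the run, without an archive or a population.

**KEYWORDS:** Runtime analysis, Competitive coevolution, Regret, Mutation operators

## 1 INTRODUCTION

Competitive co-evolutionary algorithms (CoEAs) judge a solution by its performance against opponents that are themselves evolving. Their progress is therefore not permanent. Besides the time needed to find a solution, one wants to know whether the algorithm still holds it when the run is stopped.

Lehre [7] introduced pairwise dominance and the Bilinear problem, and showed that a population-based CoEA approximates the equilibrium in polynomial time. Hevia Fajardo and Lehre [4] studied the role of fitness aggregation on a related problem. Hevia Fajardo, Lehre and Lin [5] analysed forgetting for Randomised Local Search with Pairwise Dominance (RLS-PD) on a variant called Bilinear\*. They proved that it finds the Nash equilibrium efficiently but moves to distance $\Omega(\sqrt n)$ within $O(n)$ expected iterations. They placed its total regret between $\Omega(Tn^{1.5})$ and $O(Tn^{1.5}\log n)$, and reduced it to $O(n^{3.5})$ with an archive. Lehre and Lin [8] later added exponential tail bounds for both finding and forgetting.

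The lesson drawn in [5] is that (1+1) CoEAs need a further mechanism such as an archive, although other mutation operators are left to future work. We know of no regret bound for any other operator.

We start from a small observation. Pairwise dominance is designed to compare pairs that differ in both players, but RLS-PD never gives it such a pair. *Does the algorithm still forget if the two players mutate at the same time?*

### 1.1 Our Contributions

We work in the problem setting of [5] and attach a *retention exponent* $\kappa>0$ to each mutation operator (Definition 2.3). Theorems 3.1 and 4.1 give the following exact orders in expectation. The last two columns refer to runs of polynomial length, and the last omits a one-off regret of $\Theta(n^{2.5})$.

| | Time to reach distance $\sqrt n$ | Fraction of time at equilibrium | Regret per iteration |
|---|---|---|---|
| $\kappa<2$ | $n$ | $n^{\kappa/2-1}$ | $n^{3/2}$ |
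| $\kappa=2$ | $n\log n$ | $1/\log n$ | $n^{3/2}/\log n$ |
| $2<\kappa<3$ | $n^{\kappa/2}$ | $1$ | $n^{(5-\kappa)/2}$ |
| $\kappa=3$ | $n^{3/2}$ | $1$ | $n\log n$ |
| $\kappa>3$ | $n^{\kappa/2}$ | $1$ | $n$ |

RLS-PD has $\kappa=1$, which closes the logarithmic gap in [5]. If it instead flips one bit in *each* string with probability $\lambda$, then $\kappa=(1+\lambda)/(1-\lambda)$, so the transitions occur at $\lambda=1/3$ and $\lambda=1/2$. Standard bit mutation always has $\kappa<2$. Resampling unchanged strings, which only saves evaluations in the classical (1+1) EA [2], raises $\kappa$ at rate $1/n$ from about $1.42$ to about $3.42$.

Our main tool reduces the cycling process to a one-dimensional process whose drift at distance $r$ has order $1/r$. The study of such processes goes back to Lamperti [6], and our potential functions follow that tradition [12]. Averaging out a second coordinate by a correction term is also a known idea [10]. Related planar walks appear in [1, 11]. What is new here is that pairwise dominance produces such a process, together with its exact exponent and the consequences for regret.

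## 2 PRELIMINARIES

The predator $x\in\{0,1\}^n$ maximises a payoff $g(x,y)$ and the prey $y\in\{0,1\}^n$ minimises it.

**Definition 2.1 ([7]).** We write $(x',y')\succeq_g(x,y)$ if $g(x',y)\ge g(x',y')\ge g(x,y')$.

Algorithm 1 uses an unbiased mutation operator [9], given by a distribution $w_n$ on $\{0,\dots,n\}^2$. RLS-PD is the case $w_n(1,0)=w_n(0,1)=1/2$.

**Algorithm 1** (1+1) CoEA with pairwise dominance.

1. Sample $x_1$ and $y_1$ independently and uniformly from $\{0,1\}^n$.
2. For $t=1,2,\dots$:
   - Sample $(k,l)$ from $w_n$.
   - Create $x'$ by flipping $k$ distinct uniformly chosen bits of $x_t$. Independently, create $y'$ by flipping $l$ such bits of $y_t$.
   - Let $(x_{t+1},y_{t+1})$ be $(x',y')$ if $(x',y')\succeq_g(x_t,y_t)$, and $(x_t,y_t)$ otherwise.

**Definition 2.2.** The operator is *admissible* if there is a distribution $w$ on $\mathbb N_0^2$, independent of $n$, such that:

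- **(M1)** $w(k,l)=w(l,k)$, and $k+l$ has an exponentially decaying tail under $w$;
- **(M2)** $\sum_{k,l}(1+k+l)^d\,|w_n(k,l)-w(k,l)|=O(1/\sqrt n)$ for every constant $d$;
- **(M3)** $w(k,l)>0$ for some pair with $k+l$ odd.

Condition (M3) excludes operators that preserve the parity of $|x|_1+|y|_1$, for which the equilibrium may be unreachable. All operators below are admissible, and $n$ is sufficiently large.

**Definition 2.3.** Draw $(k,l)$ from $w$. Let $p(\xi,\eta)$ be the probability that a sum of $k$ independent uniform signs equals $\xi$ and a sum of $l$ further signs equals $\eta$. Write $\langle h\rangle:=\sum_{i,j\ge0}p(i,j)h(i,j)$, and define

$$\sigma^2:=\langle(i-j)^2\rangle,\qquad \kappa:=\frac{\langle i+j+2ij\rangle}{\langle(i-j)^2\rangle}.$$

The law $p$ is invariant under sign changes and under swapping its arguments. By (M3), $p(1,0)>0$, so $\sigma^2$ and $\kappa$ are positive.

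### 2.1 The Bilinear Problem

As in [5], let $\alpha,\beta=1/2\pm O(1/\sqrt n)$. We take $\alpha n$ and $\beta n$ to be integers. Put $a:=|x|_1-\beta n$ and $b:=|y|_1-\alpha n$. Up to an additive constant, Bilinear\* is

$$g(x,y)=ab+\frac{\max\{b^2,1\}-\max\{a^2,1\}}{n^3}.$$

The states $z_t=(a_t,b_t)$ form a Markov chain. The set OPT of Nash equilibria corresponds to the origin. We write $M:=|a|+|b|$ for the Manhattan distance to it, and $r:=M+1$.

The regret of $x$ is $\max_{x'}\min_y g(x',y)-\min_y g(x,y)$. It is $\Theta(n|a|)$, since $b$ ranges from $-\alpha n$ to $(1-\alpha)n$. The *total regret* $R_T$ is the sum of the regrets of $x_1,\dots,x_T$.

Consider a step $(\xi,\eta)$ leading to $(a',b')=(a+\xi,b+\eta)$. The fractional term of $g$ only breaks ties, so the step is accepted exactly when both of the following hold:

- **(D1)** $\xi b'>0$, or $\xi b'=0$ and $|a'|\le\max\{|a|,1\}$;
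- **(D2)** $\eta a'<0$, or $\eta a'=0$ and $|b'|\le\max\{|b|,1\}$.

The rotation $(a,b)\mapsto(-b,a)$ exchanges these two conditions. Every state $z\neq0$ has exactly one rotated copy $(u,v)$ with $u\ge0$ and $v\ge1$, which we call its *position*. Then $M=u+v$, and $v$ is the distance to the axis that the algorithm is approaching. A step is *short* if $|\xi|+|\eta|\le M/4$, and *long* otherwise.

**Lemma 2.4.** *Let $(a,b)=(u,v)$ and $M\ge8$. For all $i,j\ge0$ with $i+j\le M/4$, exactly one step with $|\xi|=i$ and $|\eta|=j$ is accepted. It is $(\iota,-j)$, and it changes $M$ by $\delta$, where:*

| | $\iota$ | New position | $\delta$ |
|---|---|---|---|
| $j<v$ | $i$ | $(u+i,\ v-j)$ | $i-j$ |
| $j\ge v$ | $-i$ | $(j-v,\ u-i)$ | $i-j+2(j-v-i)$ |

*Proof.* If $v\ge M/2$, then $b'\ge2$. Hence (D1) means $\xi\ge0$, and given this, (D2) means $\eta\le0$.

If $u\ge M/2$, then $a'\ge2$. Hence (D2) means $\eta\le0$, while (D1) means $\xi\ge0$ for $b'\ge1$ and $\xi\le0$ for $b'\le0$. In the last case the new state $(u-i,v-j)$ rotates to $(j-v,u-i)$. ∎

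We use the table to define $\iota$ and $\delta$ for all $v\ge1$ and $i,j\ge0$. Note that $|\delta|\le i+j$.

### 2.2 Notation and Probability Estimates

Let $\ell:=1+|\xi|+|\eta|$. By (M1) and (M2), every moment of $\ell$ is $O(1)$. We write $O^*(\cdot)$ to hide a factor polynomial in $\ell$, which becomes a constant after averaging. Let $p_z(\xi,\eta)$ be the probability that mutation proposes the step $(\xi,\eta)$ in state $z$.

**Lemma 2.5.** *If $M\le n^{3/4}$, then*

$$p_z(\xi,\eta)=p(\xi,\eta)-\frac{2(a\xi+b\eta)}{n}\,p(\xi,\eta)+e_z(\xi,\eta),\tag{1}$$

*where $\sum_{\xi,\eta}\ell^d|e_z(\xi,\eta)|=O(1/\sqrt n)$ for every constant $d$.*

*Proof.* Within this error, we may replace $w_n$ by $w$ and ignore all pairs with $k+l>\log^2n$. Draw the flipped bits one at a time. Given the earlier draws, a draw from $x$ changes $|x|_1$ by $\pm1$ with probability $\frac12(1\mp2a/n+O(1/\sqrt n))$, and similarly for $y$. Since $M^2/n^2\le1/\sqrt n$, a sequence of draws with totals $(\xi,\eta)$ has probability

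$$2^{-k-l}\left(1-2(a\xi+b\eta)/n+O((k+l)^2/\sqrt n)\right).$$

Summing over the sequences and over $(k,l)$ gives the claim. ∎

For the analysis, we modify the chain so that it jumps to the origin from every state with $M>n^{3/4}$. This does not affect Theorem 3.1, and we remove the modification in the proof of Theorem 4.1. The drift of a function $F$ is written

$$\mathcal LF(z):=\mathrm E\big(F(z_{t+1})-F(z_t)\mid z_t=z\big).$$

For $M\le n^{3/4}$, each of the four unit steps is proposed with probability at least $c_1:=p(1,0)/2$. By (D1) and (D2), the steps $(1,0)$ and $(0,-1)$ are accepted whenever $a\ge0$ and $b\ge1$, and $(1,0)$ is accepted at the origin. So $M$ increases by one with probability at least $c_1$. If $M\ge1$, it also decreases by one with probability at least $c_1$. Consequently,

$$\psi(z):=(c_1/2)^M\quad\text{satisfies}\quad\mathcal L\psi(z)\ge\psi(z)\quad\text{for all }z\ne0.\tag{2}$$

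We use $\psi$ to repair drift inequalities that fail only within a constant distance of the origin.

### 2.3 Drift Theorems

We use additive drift [3] in the following standard form. If $V,h\ge0$ and $\mathcal LV\le-h$ outside the origin, then the expected sum of $h(z_t)$ before the origin is reached is at most $V(z_1)$.

Under the law $p$, the drift of $M$ is concentrated near the axes. The next lemma lets us spread such a drift evenly over a quadrant. We call a sequence $\varepsilon(v)$, $v\ge1$, *local* if it is independent of $n$ and decays exponentially. The symbol $\Delta$ denotes the change caused by a step.

**Lemma 2.6 (Spreading a local drift).** *Let $\varepsilon$ be local. Define $U$ by $U(v)=0$ for $v\le0$ and $\langle U(v)-U(v-j)\rangle=\varepsilon(v)$ for $v\ge1$. Then $U(v)$ converges exponentially fast to $U^\infty:=\sum_{v'}\varepsilon(v')/\langle j\rangle$.*

*The function $\varphi(z):=U(v)-U^\infty v/M$, with $\varphi(0):=0$, is bounded. For $M\ge8$, every short accepted step satisfies*

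$$\Delta\varphi=U(v-j)-U(v)+U^\infty\left(\frac jM+\frac{v\delta}{M^2}\right)+O^*(M^{-2}).\tag{3}$$

*Summing over these steps,*

$$\langle\Delta\varphi\rangle=-\varepsilon(v)+\frac1M\sum_{v'\ge1}\varepsilon(v')+O(M^{-2}).\tag{4}$$

*Proof.* The generating functions satisfy $\hat U(t)\langle1-t^j\rangle=\hat\varepsilon(t)$. Both $\hat\varepsilon$ and $\langle1-t^j\rangle$ are analytic in a disc of radius greater than one. Since $p(0,1)>0$, the only zero of $\langle1-t^j\rangle$ with $|t|\le1$ is $t=1$, where the derivative is $-\langle j\rangle$. Thus $\hat U(t)-U^\infty/(1-t)$ is analytic in a disc of radius greater than one. This gives the convergence, and hence the boundedness of $\varphi$.

The new state $z'$ satisfies

$$\varphi(z')=U(v-j)-U^\infty\frac{v-j}{M+\delta}+O(e^{-\Omega(M)}).$$

For $j<v$ this is the definition. For $j\ge v$, the new position $(u',v')$ has $u'=j-v$ and $v'\ge3M/4$. Then $\varphi(z')=U^\infty u'/(M+\delta)+O(e^{-\Omega(M)})$, and $U(v-j)=0$, so the formula holds again.

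Expanding $1/(M+\delta)$ gives (3). Finally, $\langle\delta\rangle=2\langle(j-v-i)\mathbf 1_{j\ge v}\rangle$ is local, so $v\langle\delta\rangle=O(1)$. Extending the sum to all $(i,j)$ costs $O(M^{-2})$, and (4) follows. ∎

Call a function $f$ on $[1,\infty)$ *regular* if $f'>0$, $|f''|\le Cf'/r$ and $|f'''|\le Cf'/r^2$. Here $f$ may depend on $n$, but $C$ may not. Regularity implies $f'(r')\le f'(r)(1+|r'-r|)^C$. If also $f(1)=0$, then $f(r)=\Omega(rf'(r))$ for $r\ge2$.

**Theorem 2.7 (Radial drift transformation).** *There is a constant $C_0$ with the following property. For every regular $f$ there is a function $F(z)=f(r)+O(f'(r))$ such that, whenever $M\le n^{3/4}$,*

$$\mathcal LF(z)=\frac{\sigma^2}{2}\big(f''(r)+B(z)f'(r)\big),\qquad\left|B(z)-\frac{1-\kappa}{r}+\frac{2r}{n}\right|\le\frac{C_0}{\sqrt n}+O(r^{-2}).$$

*The implied constants and the required size of $n$ may depend on $C$, but $C_0$ does not.*

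*Proof.* We apply Lemma 2.6 to three sequences $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and index the resulting functions $U$ and $\varphi$ accordingly. Let $\varepsilon_1(v):=\langle\delta\rangle$. By symmetry, $\sigma^2/2=\langle j^2-ij\rangle$ and $\kappa\sigma^2/2=\langle j+ij\rangle$. Hence

$$\sum_{v\ge1}\varepsilon_1(v)=\Big\langle\sum_{v=1}^j2(j-v-i)\Big\rangle=\langle j^2-j-2ij\rangle=\frac{\sigma^2}{2}(1-\kappa).\tag{5}$$

Put $\tilde\delta:=\delta+U_1(v-j)-U_1(v)$, and let

$$\varepsilon_2(v):=\big\langle\delta^2/2+\delta\,U_1(v-j)\big\rangle-\sigma^2/2,\qquad\varepsilon_3(v):=\sigma^2-2\langle\iota\tilde\delta\rangle.$$

Pairs with $j>v/2$ have exponentially small weight. For the other pairs, $\iota=i$, $\delta=i-j$, and $U_1(v-j)$ is exponentially close to $U_1^\infty$. So $\varepsilon_2$ and $\varepsilon_3$ are local, and so is $\sigma^2+2\langle j\tilde\delta\rangle$. Define

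$$F:=f(r)+f'(r)\left(\varphi_1+\frac Mn\varphi_3\right)+f''(r)\varphi_2 .$$

Every step changes $F$ by $O^*(f')$, where derivatives are now evaluated at $r$. This proves the claim for $M<8$. It also shows that long steps contribute $O(f'r^{-2})$ to the drift.

Let $M\ge8$ and $\mathcal E:=f'\cdot(r^{-2}+n^{-1})$. Estimate (1) is invariant under rotation, so we may assume $(a,b)=(u,v)$. For a short accepted step, Taylor's theorem gives

$$\Delta F=f'\cdot\Big(\delta+\Delta\varphi_1+\frac Mn\Delta\varphi_3\Big)+f''\cdot\Big(\frac{\delta^2}2+\delta\varphi_1(z')+\Delta\varphi_2\Big)+O^*(\mathcal E).\tag{6}$$

We sum (6) against each of the three terms of (1).

*First term.* By (3) and $v\langle\delta\rangle=O(1)$, we have $\langle\delta\varphi_1(z')\rangle=\langle\delta U_1(v-j)\rangle+O(1/M)$. By (4), the terms $\varepsilon_1(v)$ and $\varepsilon_2(v)$ cancel. With (5), this leaves

$$f'\cdot\left(\frac{\sigma^2(1-\kappa)}{2M}-\frac Mn\varepsilon_3(v)\right)+\frac{\sigma^2}{2}f''+O(\mathcal E).$$

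*Second term.* Its weight is $-2p(i,j)(u\iota-vj)/n$, which is $p(i,j)\,O^*(M/n)$. The part of (6) containing $\varphi_3$ contributes $O(f'M^2/n^2)=O(f'/\sqrt n)$, with a constant independent of $f$. The part containing $f''$ contributes $O(\mathcal E)$. Since $\delta+\Delta\varphi_1=\tilde\delta+O^*(1/M)$ and $u=M-v$, the rest contributes

$$\frac{f'}{n}\Big(-2u\langle\iota\tilde\delta\rangle+2v\langle j\tilde\delta\rangle\Big)+O(\mathcal E)=f'\cdot\frac Mn\big(\varepsilon_3(v)-\sigma^2\big)+O(\mathcal E).$$

*Third term.* The first bracket of (6) contributes $O(f'/\sqrt n)$, again with a constant independent of $f$. The rest contributes $O(f'/(r\sqrt n))+O(\mathcal E)=O(\mathcal E)$.

When we add the three contributions, $\varepsilon_3(v)$ cancels. Replacing $M$ by $r$ costs $O(\mathcal E)$, and the part $O(f'/n)$ of the error is at most $f'/\sqrt n$ for large $n$. ∎

## 3 SIMULTANEOUS MUTATION DELAYS FORGETTING

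For $s\in\{0,1\}$, let

$$Z_s:=\sum_{r=1}^{\lfloor\sqrt n\rfloor}r^{s+1-\kappa}=\begin{cases}\Theta(n^{(s+2-\kappa)/2})&\kappa<s+2,\\ \Theta(\log n)&\kappa=s+2,\\ \Theta(1)&\kappa>s+2.\end{cases}$$

**Theorem 3.1.** *Start Algorithm 1 on Bilinear\* in* OPT, *with any admissible operator. The expected time until $M_t\ge\sqrt n$ is $\Theta(Z_0\,n^{\kappa/2})$. This is $\Theta(n)$ for $\kappa<2$, $\Theta(n\log n)$ for $\kappa=2$, and $\Theta(n^{\kappa/2})$ for $\kappa>2$.*

The mechanism can be seen in Lemma 2.4. Inside a quadrant, one player moves away from the equilibrium while the other moves towards it, and the two movements cancel on average. Now consider the step in which one player crosses an axis. Pairwise dominance tests the other player against the *new* opponent, so that player turns round in the same step. If it has mutated as well, this reduces the distance by $2i$. Proximal point methods for continuous bilinear games owe their convergence to a similar evaluation at the new point [13].

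The gain occurs only once in $\Theta(M)$ iterations. However, a drift of order $1/M$ is just strong enough to compete with random fluctuations, so its constant ends up in the exponent.

An *excursion* runs from one iteration at the origin to the next such iteration. We first determine how far excursions go.

**Lemma 3.2.** *There is a constant $R_0$ such that the following holds for $R_0\le R\le\sqrt n$. An excursion reaches $M\ge R$ with probability $O(R^{-\kappa})$. With probability $\Omega(R^{-\kappa})$, it reaches $M\ge R$ and its first such state has $M\le2R$.*

*Proof.* Let $K:=3(C_0+4)$, and define

$$B_\pm(r):=\frac{1-\kappa}{r}\pm\left(r^{-3/2}+\frac{K}{\sqrt n+r}\right),\qquad f_\pm'(r):=\exp\Big(-\int_1^rB_\pm\Big),\qquad f_\pm(1):=0 .$$

Since $B_\pm=O(1/r)$ and $B_\pm'=O(1/r^2)$, both $f_\pm$ are regular. Also, $f_\pm(r)=\Theta(r^\kappa)$ for $2\le r\le3\sqrt n$. For $M<R$, Theorem 2.7 gives functions $F_\pm$ with

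$$\pm\mathcal LF_\pm\le\frac{\sigma^2}{2}f_\pm'(r)\big(O(r^{-2})-r^{-3/2}\big).$$

This inequality survives if we replace $F_-$ by $F_-\mathbf 1_{M\le2R}$. Indeed, the change concerns only steps with $\ell\ge r$, and costs $O(f_-'(r)r^{-2})$.

The right-hand side is negative once $r$ exceeds a constant. So by (2), for a large constant $A$, the functions

$$W_+:=F_++A(2-\psi),\qquad W_-:=F_-\mathbf 1_{M\le2R}+A\psi$$

satisfy $\mathcal LW_+\le0\le\mathcal LW_-$ for $1\le M<R$.

The function $W_+$ is non-negative, it is $\Omega(R^\kappa)$ where $M\ge R$, and its expectation after the first step of an excursion is $O(1)$. Optional stopping gives the upper bound.

For the lower bound, choose a constant $m_1$ such that $W_-\ge W_-(0)+1$ whenever $M=m_1$, and take $R_0>m_1$. An excursion climbs directly to $M=m_1$ with probability at least $c_1^{m_1}$. From there, stop when $M=0$ or $M\ge R$. At the stopping time, $W_--W_-(0)$ is $O(R^\kappa)$ if $R\le M\le2R$, and at most zero otherwise. Its expectation is at least one, so the first case has probability $\Omega(R^{-\kappa})$. ∎

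**Lemma 3.3.** *For a sufficiently large constant $R_0$, there is a constant $c>0$ with the following property. If $R_0\le R\le\sqrt n$ and $R\le M\le2R$, then with probability at least $1/2$ the distance stays in $(R/2,3R)$ for the next $cR^2$ iterations.*

*Proof.* Theorem 2.7 with $f(r)=r$ gives a function $F=M+O(1)$. In the stated interval its drift is $O(1/R)$ in absolute value, and its increments have second moment $O(1)$. Stop the process when it leaves the interval. Over $cR^2$ iterations, the accumulated drift is $O(cR)$ and the martingale part has variance $O(cR^2)$. For small $c$, Doob's maximal inequality shows that $F$ stays within $R/4$ of its initial value with probability at least $1/2$. ∎

We next determine the cost of an excursion. For $s\in\{0,1\}$, let $G_s(z)$ be the expected sum of $r_t^s$ before the origin is reached from $z$, with $G_s(0)=0$. Then $\gamma_s:=\mathcal LG_s(0)$ is the expected sum of $r_t^s$ over the non-zero states of an excursion.

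**Lemma 3.4.** *We have $G_s(z)=O((\sqrt n+r)^{s+2})$ and $\gamma_s=\Theta(Z_s)$. The lower bound on $\gamma_s$ also holds if the excursion is stopped on reaching $M\ge\sqrt n$.*

*Proof.* For the lower bound, consider the values $R=8^hR_0\le\sqrt n/3$ with $h\in\mathbb N_0$. The intervals $(R/2,3R)$ are disjoint. By Lemmas 3.2 and 3.3, the stopped excursion spends $\Omega(R^{2-\kappa})$ expected iterations in each of them. Summing $R^{s+2-\kappa}$ over these values gives $\Omega(Z_s)$.

For the upper bounds, choose a constant $K'$ such that $K'/(1+t)^2-3/(1+t)\ge C_0-2t$ for all $t\ge0$. Let

$$B_*(r):=\frac{1-\kappa}{r}+r^{-3/2}+\frac{K'\sqrt n}{(\sqrt n+r)^2}-\frac{3}{\sqrt n+r},$$

$$\rho(r):=\exp\Big(\int_1^rB_*\Big)=\Theta\big(r^{1-\kappa}(1+r/\sqrt n)^{-3}\big).$$

Define $f$ by $f(1):=0$ and

$$f'(r):=\frac1{\rho(r)}\int_r^\infty t^s\rho(t)\,dt,\qquad\text{so that}\qquad f''+B_*f'=-r^s .$$

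Integrating only over $[r,2r]$ shows $f'(r)=\Omega(r^{s+1})$. Together with $B_*=O(1/r)$ and $B_*'=O(1/r^2)$, the differential equation then shows that $f$ is regular. Moreover, $f'(1)=\Theta(Z_s)$, and $f'(r)=O(r^{s+1})$ for $r\ge\sqrt n$. Exchanging the order of integration and using $\kappa>0$,

$$f(\sqrt n)=O\Big(\int_1^\infty t^s\rho(t)\min\{t,\sqrt n\}^\kappa\,dt\Big)=O(n^{(s+2)/2}).$$

Hence $f(r)$ and $f'(r)$ are both $O((\sqrt n+r)^{s+2})$.

Take $F$ and $B$ from Theorem 2.7. The choice of $K'$ gives $B(z)\le B_*(r)$ once $r$ exceeds a constant. For smaller $r$, we have $(B-B_*)f'=O(f'(1))$. So by (2), for a large constant $A$, the function

$$V:=F+Af'(1)(2-\psi)$$

is non-negative and satisfies $\mathcal LV\le-\sigma^2r^s/2$ for $1\le M\le n^{3/4}$. The same inequality holds for $M>n^{3/4}$, where the chain jumps to the origin and $V(z)-V(0)=\Omega(r^{s+2})$.

Additive drift now gives $G_s\le2V/\sigma^2$, which proves the bound on $G_s$. By regularity, we also have $V(z)=O(Z_s\,r^{C+1})$. Averaging this over the first step of an excursion gives $\gamma_s=O(Z_s)$. ∎

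*Proof of Theorem 3.1.* Stop each excursion if it reaches $M\ge\sqrt n$. By Lemma 3.2, this happens with probability $\Theta(n^{-\kappa/2})$. By Lemma 3.4, a stopped excursion has expected length $\Theta(Z_0)$. Excursions are independent and identically distributed, so Wald's identity gives the result. ∎

## 4 THE REGRET HAS TWO PHASE TRANSITIONS

We now consider a whole run from a uniformly random initial pair. Let $N_T$ be the number of iterations $t\le T$ with $(x_t,y_t)\in\mathrm{OPT}$.

**Theorem 4.1.** *Consider Algorithm 1 on Bilinear\* with any admissible operator. There is a constant $C_1$ such that, for $C_1n\le T\le n^{O(1)}$,*

$$\mathrm E(N_T)=\Theta\left(\frac{T}{Z_0}\right),\qquad \mathrm E(R_T)=\Theta\left(n^{2.5}+Tn\,\frac{Z_1}{Z_0}\right).$$

Substituting the orders of $Z_0$ and $Z_1$ gives the table in Section 1.1. The two transitions have different causes. Above $\kappa=2$, the expected length of an excursion is bounded independently of $n$. Above $\kappa=3$, so is the expected sum of its distances.

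We first show that the algorithm rarely goes far beyond distance $\sqrt n$.

**Lemma 4.2.** *For every constant $d\ge2$, the modified chain satisfies $\mathrm E(r_t^d)=O(n^{d/2})$ uniformly in $t$.*

*Proof.* Theorem 2.7 with $f(r)=r^d$ gives $F=r^d+O(r^{d-1})$. For $M\le n^{3/4}$ and some constant $c>0$,

$$\mathcal LF\le\frac{\sigma^2d}{2}\,r^{d-1}\left(O(1/r)+\frac{C_0}{\sqrt n}-\frac{2r}{n}\right)\le-\frac{cF}{n}+O(n^{d/2-1}).$$

The last bound also holds for $M>n^{3/4}$, where the chain jumps to the origin. Initially $\mathrm E(F(z_1))=O(n^{d/2})$, and induction on $t$ completes the proof. ∎

*Proof of Theorem 4.1.* By Lemma 4.2 and Markov's inequality, the distance exceeds $n^{3/4}$ within $T$ iterations with probability $O(Tn^{-d/4})$. For a large constant $d$, the modification of the chain therefore changes $\mathrm E(N_T)$ and $\mathrm E(R_T)$ by $o(1)$. We continue with the modified chain.

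The drift $\mathcal LG_s$ equals $\gamma_s$ at the origin and $-r^s$ elsewhere. Summing it over the run gives

$$\sum_{t=1}^T\mathrm E\big(r_t^s\,\mathbf 1_{z_t\ne0}\big)=\gamma_s\,\mathrm E(N_T)+\mathrm E\big(G_s(z_1)\big)-\mathrm E\big(G_s(z_{T+1})\big).\tag{7}$$

By Lemmas 3.4 and 4.2, each of the last two terms is $O(n^{(s+2)/2})$.

For $s=0$, equation (7) reads $(1+\gamma_0)\,\mathrm E(N_T)=T\pm O(n)$. This proves the first claim if $C_1$ is large enough.

Let $D:=\sum_{t\le T}\mathrm E(M_t)$. For $s=1$, the left-hand side of (7) lies between $D$ and $2D$, and the right-hand side is $\Theta(TZ_1/Z_0)\pm O(n^{1.5})$. By the central limit theorem, $\sqrt n\le M_1\le2\sqrt n$ with probability $\Omega(1)$. Hence Lemma 3.3 also gives $D=\Omega(n^{1.5})$. Together,

$$D=\Theta(n^{1.5}+TZ_1/Z_0).$$

The regret depends only on $a$, so it remains to show that $|a|$ accounts for a constant fraction of $D$. An accepted step changes the product $ab$ by $\xi b'+a\eta$, and $\xi b'\ge0$ by (D1). If $b\ne0$, the step $(\operatorname{sgn}b,0)$ is accepted and has $\xi b'=|b|$. So for $M\le n^{3/4}$,

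$$\mathcal L(ab)\ge c_1|b|-O(|a|).$$

Sum this over the run. States with $M>n^{3/4}$ contribute $o(1)$, and $\mathrm E|a_tb_t|=O(n)$ by Lemma 4.2. We obtain

$$\sum_{t\le T}\mathrm E|b_t|=O\Big(n+\sum_{t\le T}\mathrm E|a_t|\Big).$$

Since $D=\Omega(n^{1.5})$, it follows that $\sum_{t\le T}\mathrm E|a_t|=\Theta(D)$. Therefore $\mathrm E(R_T)=\Theta(nD)$. ∎

In the rest of this section, $T$ is as in Theorem 4.1.

### 4.1 Improving RLS-PD without an Archive

Fix $\lambda\in[0,1)$. With probability $\lambda$, flip one bit in each string. Otherwise, mutate as RLS-PD does.

**Corollary 4.3.** *This operator has $\kappa=(1+\lambda)/(1-\lambda)$. Hence $\mathrm E(N_T)=\Theta(T)$ if and only if $\lambda>1/3$, and*

$$\mathrm E(R_T)=\Theta(n^{2.5})+\Theta(T)\cdot\begin{cases}n^{1.5}&\lambda<1/3,\\ n^{1.5}/\log n&\lambda=1/3,\\ n^{(2-3\lambda)/(1-\lambda)}&1/3<\lambda<1/2,\\ n\log n&\lambda=1/2,\\ n&\lambda>1/2.\end{cases}$$

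*In particular, RLS-PD has expected total regret $\Theta(Tn^{1.5})$.*

*Proof.* The operator is admissible, with $p(1,0)=p(0,1)=(1-\lambda)/4$ and $p(1,1)=\lambda/4$. Thus $\langle i+j+2ij\rangle=(1+\lambda)/2$ and $\sigma^2=(1-\lambda)/2$. Now apply Theorem 4.1. ∎

A predator that is one bit away from the equilibrium already has regret $\Theta(n)$. By Theorem 4.1, no admissible operator achieves a smaller order per iteration. By Theorem 3.1, the time to forget exceeds any given polynomial when $\lambda$ is close enough to one.

### 4.2 Standard Bit Mutation

Standard bit mutation flips each bit independently with probability $\chi/n$. Its *resampling* version repeats the mutation of each string until that string has changed. For constant $\chi>0$, both are admissible by the Poisson approximation of the binomial distribution.

**Theorem 4.4.**

*(i) For every constant $\chi>0$, standard bit mutation has $\kappa<2$. Hence $\mathrm E(R_T)=\Theta(Tn^{1.5})$ and $\mathrm E(N_T)=o(T)$.*

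*(ii) With $\chi=1$ and resampling, $\kappa>3$. Hence $\mathrm E(R_T)=\Theta(n^{2.5}+Tn)$ and $\mathrm E(N_T)=\Theta(T)$.*

*Proof.* In both cases $\xi$ and $\eta$ are independent under $p$. Put $m_0:=\Pr(\xi\ge0)$, $m_1:=\mathrm E(\max\{\xi,0\})$ and $m_2:=\mathrm E(\max\{\xi,0\}^2)$. Then

$$\kappa=\frac{m_0m_1+m_1^2}{m_0m_2-m_1^2}.\tag{8}$$

(i) Here $\xi$ is the difference of two independent Poisson variables of mean $\chi/2$. Its probabilities $q_h:=\Pr(\xi=h)$ satisfy

$$q_h=\frac1\pi\int_0^\pi e^{-\chi(1-\cos\theta)}\cos(h\theta)\,d\theta,\qquad hq_h=\frac\chi2(q_{h-1}-q_{h+1}).$$

With $S:=q_0+q_1$, we get $m_0=(1+q_0)/2$, $m_1=\chi S/2$ and $m_2=\chi/2$. By (8), the claim $\kappa<2$ is equivalent to

$$3\chi S^2<(1+q_0)(2-S).$$

Substitute $t=\sin(\theta/2)$ and use $\sqrt{1-t^2}\le e^{-t^2/2}$. This gives

$$S=\frac4\pi\int_0^1e^{-2\chi t^2}\sqrt{1-t^2}\,dt\le\sqrt{\frac{2}{\pi(\chi+1/4)}}\,.$$

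The integral formula also gives $q_0\ge q_1$, so $q_0\ge S/2$. Since $\pi>3$,

$$3\chi S^2\le\frac6\pi-\frac34S^2<2-\frac12S^2=\Big(1+\frac S2\Big)(2-S)\le(1+q_0)(2-S).$$

(ii) For $\chi=1$, we have, to five decimal places,

$$q_0=e^{-1}\sum_{h\ge0}\frac{2^{-2h}}{(h!)^2}\approx0.46576,\qquad q_1=e^{-1}\sum_{h\ge0}\frac{2^{-2h-1}}{h!\,(h+1)!}\approx0.20791 .$$

Resampling removes mass $e^{-1}$ from the event $\xi=0$. It then rescales $m_0,m_1,m_2$ by a common factor, which cancels in (8). So we evaluate (8) at

$$m_0=(1+q_0)/2-e^{-1}\approx0.3650,\qquad m_1\approx0.3368,\qquad m_2=1/2 .$$

The numerator exceeds $0.236$ and the denominator is below $0.070$. Hence $\kappa>3$; its value is about $3.42$. ∎

## 5 CONCLUSION

On Bilinear\*, whether a (1+1) CoEA keeps the Nash equilibrium depends on its mutation operator. We determined the time to forget, the time at the equilibrium and the total regret for every admissible operator. Making both players move together often enough keeps the algorithm at the equilibrium for a constant fraction of the run, and lowers the regret per iteration by a factor of order $\sqrt n$. An archive still achieves something that no admissible operator does, namely a total regret that stops growing with $T$.

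Our analysis uses the symmetry of mutation near $\alpha=\beta=1/2$ and the tie-breaking term of Bilinear\*. We do not know the corresponding exponents for other values of $\alpha$ and $\beta$, or for the original Bilinear function. It would also be interesting to learn whether simultaneous mutation has a similar effect in population-based CoEAs, or in games where each player controls several interacting quantities.

## REFERENCES

[1] Gianluca Bosi, Yiping Hu, and Yuval Peres. 2018. Recurrence and windings of two revolving random walks. arXiv:1807.03498.

[2] Eduardo Carvalho Pinto and Carola Doerr. 2018. Towards a More Practice-Aware Runtime Analysis of Evolutionary Algorithms. arXiv:1812.00493.

[3] Jun He and Xin Yao. 2001. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127, 57–85.

[4] Mario Alejandro Hevia Fajardo and Per Kristian Lehre. 2023. How Fitness Aggregation Methods Affect the Performance of Competitive CoEAs on Bilinear Problems. In *GECCO '23*. ACM, 1593–1601.

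[5] Mario Alejandro Hevia Fajardo, Per Kristian Lehre, and Shishen Lin. 2023. Runtime Analysis of a Co-Evolutionary Algorithm: Overcoming Negative Drift in Maximin-Optimisation. In *FOGA '23*. ACM, 73–83.

[6] John Lamperti. 1960. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications* 1, 314–330.

[7] Per Kristian Lehre. 2024. Runtime Analysis of Competitive Co-evolutionary Algorithms for Maximin Optimisation of a Bilinear Function. *Algorithmica*. arXiv:2206.15238. Preliminary version in *GECCO '22*.

[8] Per Kristian Lehre and Shishen Lin. 2024. Concentration Tail-Bound Analysis of Coevolutionary and Bandit Learning Algorithms. In *IJCAI '24*. arXiv:2405.04480.

[9] Per Kristian Lehre and Carsten Witt. 2012. Black-Box Search by Unbiased Variation. *Algorithmica* 64, 623–642.

[10] Chak Hei Lo and Andrew R. Wade. 2017. Non-homogeneous random walks on a half strip with generalized Lamperti drifts. *Markov Processes and Related Fields* 23, 125–146.

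[11] Iain M. MacPhee and Mikhail V. Menshikov. 2003. Critical random walks on two-dimensional complexes with applications to polling systems. *Annals of Applied Probability* 13, 1399–1422.

[12] Mikhail Menshikov, Serguei Popov, and Andrew Wade. 2016. *Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems*. Cambridge University Press.

[13] Aryan Mokhtari, Asuman Ozdaglar, and Sarath Pattathil. 2020. A Unified Analysis of Extra-gradient and Optimistic Gradient Methods for Saddle Point Problems: Proximal Point Approach. In *AISTATS '20*. PMLR, 1497–1507.
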